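# One Weakly Self-Masking Variable Can Hide Every Causal Structure of an Additive Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable is *weakly self-masking* when it is the only cause of its own missingness. Qiao et al. (2024) proposed that an additive noise model with such variables has an identifiable skeleton and partly identifiable directions, and asked whether their assumptions can be relaxed. We show that in the worst case these assumptions identify nothing about the graph among the variables of interest. For every $d$, we construct one observed-data distribution on $d+2$ variables that is compatible with every DAG on the first $d$. All the models are faithful and are identifiable from complete data. Only one variable is self-masking, every missingness indicator has one known parent, and every entry is missing with arbitrarily small probability. Strong effects can be hidden too: any finite family of additive noise models can be made indistinguishable after an arbitrarily small change in total variation. Finally, we give a necessary and sufficient graphical condition for the skeleton to be identifiable.

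## 1 Introduction

Causal discovery from incomplete records needs assumptions on why values are missing. Without them, selective deletion can make one causal model imitate another (Koyuncu et al. 2023). The usual assumption is that no variable causes its own missingness. Reweighting then recovers the joint distribution, and with it the causal skeleton (Mohan, Pearl, and Tian 2013; Tu et al. 2019).

Qiao et al. (2024) weaken this assumption. They allow an edge from a variable to its own indicator when that indicator has no other parent. They give an algorithm for the skeleton, SM-MVPC, and orient edges with the additive noise model (ANM).

Their condition restricts the causes of a self-masking indicator, but it does not restrict the effects of a self-masking variable. A severely ill patient, for instance, may skip the question on severity and other questions too. For a DAG $G$ on $\mathbf X=(X_1,\dots,X_d)$, let $G^\star$ be the graph obtained by adding

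$$
X_j\to Z,\qquad Z\to W,\qquad Z\to R_Z,\qquad Z\to R_W,\qquad Z\to R_{X_j}\qquad(1\le j\le d), \tag{1}
$$

where $R_V$ indicates that $V$ is missing. Here $Z$ is weakly self-masking, and it is the only parent of every indicator. This graph raises two questions. 1) How much of $G$ can be learned? 2) Which missingness graphs allow the skeleton to be learned?

For the first question, we show that a few extra digits in the noise of $Z$ can simulate an arbitrary joint missingness mechanism, and that the self-masking of $Z$ can conceal those digits. For the second, we isolate the structure responsible. Our contributions are as follows. 1) We prove that any finite family of ANMs can be approximated by indistinguishable ones, at the best possible rate of complete observations of $\mathbf X$. 2) We construct one observed distribution that fits every DAG, with arbitrarily little missingness. 3) We confound any two smooth ANMs with bounded likelihood ratio, without altering their equations. 4) We prove that $R_Z\leftarrow Z\to R_X$ is the only obstruction to identifying the skeleton.

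## 2 Problem Definition

**Missingness Graph.** An m-graph is a DAG on the variables $\mathbf V$ and the indicators $\mathbf R$ of the partially observed variables. The value $R_i=1$ means that $V_i$ is missing. The *propensity* of $V_i$ is $\pi_i=P(R_i=0\mid Pa_{R_i})$. The proxy $V_i^*$ equals $V_i$ if $R_i=0$ and "?" otherwise. The *observed law* is the distribution of $\mathbf V^*$.

**Additive Noise Model.** The variables satisfy $V_i=f_i(Pa_{V_i})+N_i$, with measurable $f_i$ and independent noises that have densities. Integer-valued noise appears only in intermediate steps. A model is *smooth* if its functions, noise densities and propensities are $C^\infty$.

A model is **admissible** if it satisfies the following assumptions.

**Assumption 1 (Indicators).** Indicators have no children and are independent given $\mathbf V$. Propensities are bounded away from $0$ and $1$.

**Assumption 2 (Weak self-masking).** If $V_i\to R_i$, then $Pa_{R_i}=\{V_i\}$.

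**Assumption 3 (Structural condition).** Each self-masking variable belongs to a set of variables that d-separates two other variables.

**Assumption 4 (Faithfulness).** Every conditional independence (CI) of $(\mathbf V,\mathbf R)$ is a d-separation in the m-graph.

**Assumption 5 (Faithful observability).** Consider a CI statement among variables, at least one of them partially observed. It holds given that all its variables are observed if and only if it holds given that at least one is missing.

**Assumption 6 (Identifiability in complete data).** If $\mathbf C\subseteq\mathbf V\setminus\{V_i\}$ contains a child of $V_i$, then no function $g$ makes $V_i-g(\mathbf C)$ independent of $\mathbf C$.

These imply all the assumptions of Qiao et al., including those they take from Tu et al. (2019).

**Remark 1.** The complete-data law of an admissible model determines its DAG $G$. Suppose that it is also an ANM on $G'$. By Assumption 6, a topological order of $G'$ is one of $G$. By faithfulness, $G'$ then contains every edge of $G$.

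## 3 Identifiability Results

Throughout, $d\ge2$, and $\mathrm{TV}$ denotes total variation distance. Proofs are in Appendix B.

### 3.1 Non-Identification of Causal Structure

**Theorem 1 (Any ANMs can be confounded).** Let $P_1,\dots,P_s$ be ANMs on $\mathbf X$, with arbitrary DAGs $G_1,\dots,G_s$ and densities $p_1,\dots,p_s$. For every $\epsilon>0$ there are smooth admissible models $M_1,\dots,M_s$ on $(\mathbf X,Z,W)$ such that:

1. $M_b$ has m-graph $G_b^\star$;
2. the law of $\mathbf X$ under $M_b$ is within $\epsilon$ of $P_b$ in total variation;
3. all the $M_b$ have exactly the same observed law;
4. $(\mathbf X,W)$ is completely observed with probability at least $\int\min_b p_b-\epsilon$.

The rate in item 4 is optimal. If any mechanisms give densities $p_b$ a common observed law, then the sub-density of the complete observations of $\mathbf X$ lies below $\min_b p_b$. In this sense, the graph (1) is as harmful as unrestricted missingness not at random.

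In Theorem 1 the variable $Z$ may seldom be observed. If weak edges are allowed, all missingness can be made rare.

**Theorem 2 (One observed law for all DAGs).** For every $\eta\in(0,1)$ there is an observed law with the following property. For every DAG $G$ on $\mathbf X$, it is generated by a smooth admissible model with m-graph $G^\star$ whose propensities are everywhere at least $1-\eta$.

In both theorems the models share the propensities of $\mathbf X$ and $W$, and the structural functions of $Z$ and $W$. Revealing these to the learner does not help.

**Corollary 1 (No learner beats guessing).** For every learner and sample size, there is a model in Theorem 2 under which the learner finds the skeleton on $\mathbf X$ with probability at most $2^{-\binom d2}$. There is also one under which it misjudges at least $\frac12\binom d2$ adjacencies in expectation.

**Remark 2.** Corollary 1 contradicts the correctness of SM-MVPC, which is asserted in the proof of Theorem 5 of Qiao et al. Their Theorem 1 makes conditioning on $R_Z=0$ harmless in a test that includes $Z$. Their Proposition 1 removes the other indicators by weighting. When $Z\to R_X$, however, the weights require $Z$ to be observed. The corrected test then conditions on $R_Z=0$ even when the collider $Z$ must be left out. No other algorithm can close this gap.

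Theorem 1 perturbs the given models. For two models this is often unnecessary.

**Theorem 3 (Exact confounding of a pair).** Let $P_1,P_2$ be ANMs on DAGs $G_1,G_2$, with smooth positive densities satisfying $|\log(p_2/p_1)|\le\Delta$. For every $\epsilon>0$ they extend, with their equations unchanged, to ANMs on $G_1^\star,G_2^\star$ that satisfy Assumptions 1–3 and have the same observed law. A record is complete, including $Z$, with probability at least
$$e^{-\Delta}\bigl(1-\mathrm{TV}(P_1,P_2)\bigr)-\epsilon .$$

We do not claim Assumptions 4–6 here, since the given models need not satisfy them.

**Example 1.** The standard logistic density has a 1-Lipschitz logarithm. Theorem 3 therefore applies to any two ANMs with this noise and bounded smooth functions, with $\Delta=\sum_j\|f_{1j}-f_{2j}\|_\infty$. One such pair is $X_2=a\tanh X_1+N_2$ and $X_1=a\tanh X_2+N_1$.

### 3.2 Identification of the Causal Skeleton

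A *scheme* $H$ specifies the partially observed variables and a set $H_i$ of permitted parents for each indicator $R_i$. We require $H_i=\{V_i\}$ whenever $V_i\in H_i$. A model *follows* $H$ if it has these indicators and $Pa_{R_i}\subseteq H_i$.

**Theorem 4 (Exact condition).** For a scheme $H$ on at least four variables, the following are equivalent.

1. Among admissible models that follow $H$, the observed law determines the skeleton on $\mathbf V$.
2. Among these models, it determines the Markov equivalence class on $\mathbf V$.
3. There are no $i\ne j$ with $V_i\in H_i\cap H_j$.

The skeleton guarantee of Qiao et al. thus survives exactly when no self-masking variable may affect the missingness of another variable.

## 4 The Algorithm for Constructing Equivalent Models

We first summarize all differences between the models in one variable $T$. We then hide the law of $T$.

### 4.1 Hiding a Sufficient Statistic

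Let $\mathbf Y=(\mathbf X,W)$ and $m=d+1$. Let $I\subset\mathbb R$ be a finite set or a compact interval. On a finite set, every function counts as smooth. Laws $Q_1,\dots,Q_s$ of $(T,\mathbf Y)\in I\times\mathbb R^m$ form a *sufficient family* if

$$Q_b(dt,dy)=q_b(t)\,\mu(dt)\,\Gamma(dy\mid t), \tag{2}$$

where the $q_b$ are smooth and positive, and $\mu,\Gamma$ do not depend on $b$. For finite $I$, we take $\mu$ to be counting measure.

A *mask law* $\nu(\cdot\mid t)$ is a strictly positive distribution on $\{0,1\}^m$ that depends smoothly on $t\in I$.

**Lemma 1 (Simulation).** For any mask laws $\nu_1,\dots,\nu_s$, there are finitely many product mask laws $\beta_k$ and strictly positive distributions $\lambda_b$, not depending on $t$, such that

$$\nu_b(\cdot\mid t)=\sum_k\lambda_b(k)\,\beta_k(\cdot\mid t). \tag{3}$$

For each $t$, the vectors $\beta_k(\cdot\mid t)$ span $\mathbb R^{2^m}$.

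Moreover, for $\eta\in(0,1)$ there is $\delta=\delta(\eta,m,s)>0$ with the following property. If every $\nu_b(\cdot\mid t)$ is within $\delta$ of $\nu^0=\mathrm{Ber}(\eta/2)^{\otimes m}$, then we can ensure $\beta_k(r_j=1\mid t)\le\eta$ and $\lambda_a(k)/\lambda_b(k)\ge1-\eta/2$ for all indices.

It is essential that $\lambda_b$ does not depend on $t$. This lets the label $k$, which we take to be an integer, become part of an additive noise.

**Algorithm 1 (Masking).** The input is a sufficient family.

1. For each pattern $r\ne\mathbf 1$, choose a smooth $u_r>0$ on $I$, with $\sum_{r\ne\mathbf 1}u_r<\min_bq_b$.
2. Set $\nu_b(r\mid t)=u_r(t)/q_b(t)$ for $r\neq\mathbf 1$, and give the remaining mass to $\mathbf 1$. Choose a representation (3).
3. Choose a smooth $\kappa$ with $0<\kappa(t,k)<\min_bq_b(t)\lambda_b(k)$.
4. In model $b$, draw $K\sim\lambda_b$ independently of $(T,\mathbf Y)\sim Q_b$. Set $Z=T+LK$, where the integer $L$ exceeds the diameter of $I$. Then $Z$ determines $(T,K)$.
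5. Draw $\mathbf R_{\mathbf Y}\sim\beta_K(\cdot\mid T)$. Independently, observe $Z$ with probability $\kappa(T,K)/\bigl(q_b(T)\lambda_b(K)\bigr)$.

**Proposition 1.** Outside the event that every entry is missing, the law of $(\mathbf Y,\mathbf R_{\mathbf Y},Z^*)$ is the same in all output models. In particular, they have the same observed law.

**Example 2.** To see the cancellation, take $m=1$ and $t,k\in\{0,1\}$. Let
$$q_1=(\tfrac13,\tfrac23),\quad q_2=(\tfrac23,\tfrac13),\quad \lambda_1=(\tfrac45,\tfrac15),\quad \lambda_2=(\tfrac15,\tfrac45).$$
Observe $Y$ with probability $0.7$ if $T=K$ and $0.2$ otherwise. Both models give $P(T=t,R_Y=0)=0.2$ for each $t$. With $\kappa=1/20$, the observed values of $Z$ are uniform in both.

Let $G^+$ be $G$ together with the edges $X_j\to T\to W$. If $Q_b$ is an ANM on $G_b^+$, then the output is an ANM with m-graph $G_b^\star$, because $LK$ joins the noise of $T$. Assumptions 1 and 2 hold by construction. Assumption 3 holds because $Z$ d-separates $X_1$ from $W$.

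**Proposition 2.** Suppose that $I$ is finite and each $Q_b$ is integer-valued and faithful to $G_b^+$. Use Lemma 1 in step 2. For almost every $u$, and then almost every $\kappa$, all output models satisfy Assumptions 4 and 5.

### 4.2 Building a Sufficient Statistic

Fix DAGs $G_b$, a number $\rho\in(0,1)$, an integer $B\ge0$ and integer-valued functions $g_{bj}$. Put
$$a_0=B+1,\qquad a_j=B+3j\quad(1\le j\le d),\qquad B'=B+3d .$$
If $X_j$ is a root of $G_b$, let $f_{bj}=0$. Otherwise define, for $x\in\mathbb Z^d$,

$$
f_{bj}(x)=\begin{cases}g_{bj}(x_{Pa_j})&\text{if all parents lie in }[-B,B],\\ \mathbb 1\{x_i=a_j\text{ for some parent }i\}&\text{otherwise.}\end{cases}
$$

The first case will approximate a given model. The second will ensure faithfulness.

Let $\mathcal N$ be the set of distributions on $\mathbb Z$ whose masses are a constant multiple of $\rho^{|e|}$ for $|e|>B'$. It is a simplex. Its vertices are the point masses in $[-B',B']$ and one tail distribution, and its interior points are positive on all of $\mathbb Z$.

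Let $B''=B'+\max_{b,j}\|f_{bj}\|_\infty+1$. Partition $\mathbb Z^d$ by the value of $x$ after each coordinate is clipped to $[-B'',B'']$. From the class $\{x:\min_j x_j\ge B''\}$, split off disjoint two-point cells
$$D_{ij}=D_{ji}=\{x^{ij},\ x^{ij}+\mathbf e_i+\mathbf e_j\}\qquad(i<j),$$
where $\mathbf e_i$ is a unit vector. Number the finitely many cells. *Lattice system $b$* is

$$X_j=f_{bj}(\mathbf X)+N_j,\qquad T=2\,\mathrm{cell}(\mathbf X)+\xi,\qquad W=T+N_W,$$

where $\xi$ is a fair bit and the other noises have laws in $\mathcal N$.

**Lemma 2.**

(a) Suppose that all noise laws are interior and the law of $N_W$ is common to all systems. Then the lattice systems form a sufficient family with finite $I$.

(b) For each $b$ and Lebesgue-almost every choice of noise laws in $\mathcal N^{d+1}$, system $b$ is faithful to $G_b^+$. Moreover, $(\mathbf X,T+LK,W)$ satisfies Assumption 6 for every independent, finitely supported integer $K$.

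## 5 Conclusion

Weak self-masking, faithfulness and additive noise do not by themselves constrain the causal graph among the variables of interest. A uniform guarantee for the skeleton holds exactly when self-masking variables cannot affect other indicators. Our examples are worst-case constructions, and the noise of $Z$ has gaps in its support. They do not rule out guarantees for generic models or for restricted noise families.

## Appendix A: Related Work

**Missing data.** Self-masking prevents nonparametric recovery of the distribution (Nabi, Bhattacharya, and Shpitser 2020). Karvanen (2026) extends such examples to larger graphs while preserving faithfulness. These results compare distributions on one fixed graph and impose no additive noise. Ours vary the graph over all DAGs. Li et al. (2023) obtain identification under a completeness condition, in a model where no partially observed variable directly affects another variable's indicator. The density statement of Theorem 1 is in the spirit of Canay, Santos, and Shaikh (2013), who show that failures of completeness are dense.

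**Causal discovery.** The closest construction is that of Koyuncu et al. (2023). They delete entries by rejection sampling, and step 2 of Algorithm 1 has the same form. Their indicators may depend on one another and on all the values they mask, so their mechanism falls outside Assumptions 1 and 2. We realize such deletion within the admissible class. Zhang et al. (2016) show that the direction between two variables is generically identifiable under selection on the effect. The exponential tilting used for Theorem 3 is a familiar ambiguity in that setting.

**Techniques.** Decomposing a distribution along edges of the cube is known (Montúfar 2013), as is moving mass along a Gray code (Le Roux and Bengio 2010). Lemma 1 uses these ideas with weights that do not depend on $t$. Our faithfulness proofs follow the polynomial method of Meek (1995) and the tree reduction of Geiger and Pearl (1990).

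## Appendix B: Proofs

### Proof of Lemma 1

Fix $0<\alpha_0<\alpha_1<1$ and $\tau\in(0,1)$. Let $\Phi$ be the channel that independently replaces each bit $v$ by a $\mathrm{Ber}(\alpha_v)$ bit. It is an invertible linear map that preserves total mass. It sends product distributions to strictly positive product distributions. Let $\bar\nu$ be the average of the $\nu_b$, and put

$$\chi_b=\Phi^{-1}\bigl(\bar\nu+(\nu_b-\bar\nu)/\tau\bigr).$$

Then $\nu_b=\Phi(\tau\chi_b+(1-\tau)\bar\chi)$, where $\bar\chi$ is the average of the $\chi_b$. As $(\alpha_0,\alpha_1,\tau)\to(0,1,1)$, we have $\chi_b\to\nu_b$ uniformly on $I$. We may therefore assume that all entries of all $\chi_b$ exceed some $\delta_0>0$.

List $\{0,1\}^m$ in Gray-code order, so that consecutive vertices differ in one coordinate. For each $a\le s$ and $t\in I$, cut $[0,1]$ into consecutive intervals whose lengths are the masses of $\chi_a(\cdot\mid t)$ in this order. Fix a finite smooth partition of unity $(\varphi_i)$ on $[0,1]$, with supports of diameter less than $\delta_0/2$ and with $w_i=\int\varphi_i>0$.

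Draw a point from the density $\varphi_i/w_i$, and let $\chi_{a,i}(\cdot\mid t)$ be the law of the vertex whose interval contains it. This law is smooth in $t$, and $\sum_iw_i\chi_{a,i}=\chi_a$. It is supported on at most two consecutive vertices, so it is a product law. Hence (3) holds with

$$\beta_{(a,i)}=\Phi\chi_{a,i},\qquad \lambda_b(a,i)=w_i\Bigl(\tau\,\mathbb 1\{a=b\}+\frac{1-\tau}{s}\Bigr).$$

A function $\varphi_i$ that is positive at the midpoint of an interval is supported inside that interval. So for each $t$, every point mass occurs among the $\chi_{a,i}(\cdot\mid t)$. Since $\Phi$ is invertible, the $\beta_k(\cdot\mid t)$ span.

For the last claim, take $\alpha_0=\eta/4$ and $\alpha_1=3\eta/4$, and take $\tau$ small enough to give the bound on $\lambda_a/\lambda_b$. Then $\Phi^{-1}\nu^0$ is uniform. So the $\chi_b$ are strictly positive once $\delta$ is small, and the same construction applies. ∎

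### Proof of Proposition 1

On $\{R_Z=0\}$, the law of $(T,K,\mathbf Y,\mathbf R_{\mathbf Y})$ is
$$\kappa(t,k)\,\beta_k(r\mid t)\,\mu(dt)\,\Gamma(dy\mid t),$$
which does not depend on $b$. For $r\ne\mathbf 1$, equation (3) shows that the law of $(T,\mathbf Y)$ on $\{\mathbf R_{\mathbf Y}=r\}$ is
$$u_r(t)\,\mu(dt)\,\Gamma(dy\mid t),$$
which does not depend on $b$ either. By subtraction, the same is true on $\{\mathbf R_{\mathbf Y}=r,\ R_Z=1\}$. The only other observed record is the empty one, which receives the remaining probability. ∎

### Proof of Proposition 2

It suffices to check faithfulness for pairs of single nodes. Fix $b$ and write $\mathbf R=(\mathbf R_{\mathbf Y},R_Z)$.

**Statements that involve $Z$.** Conditioning on an event in $\mathbf R$ multiplies the law of $(Z,\mathbf Y)$ by a positive function of $Z$. This changes no CI statement among the variables in which $Z$ occurs. Adding indicators to the conditioning set does not change the corresponding d-separation either. Since $K$ is independent of $(T,\mathbf Y)$, we may replace $Z$ by $T$ in such a statement. Both assumptions for these statements now follow from the faithfulness of $Q_b$.

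Given $Z$, an indicator $R$ is d-separated from every other node. It remains to show $R\not\perp Z\mid\mathbf C$. Given $T$ and $\mathbf C$, every value of $K$ is possible. So it suffices that the propensity of $R$ is non-constant in $k$ for each $t$. For $R_Z$ this holds for almost every $\kappa$. For the other indicators it follows from spanning, since a constant marginal would put all $\beta_k(\cdot\mid t)$ in a proper linear subspace.

**Statements that do not involve $Z$.** Those without indicators are covered by the faithfulness of $Q_b$. The law of $(\mathbf Y,\mathbf R)$ is $\sum_tQ_b(t,y)\,\omega(\mathbf r\mid t)$, where $\omega$ is the kernel of $\mathbf R$ given $T$.

Let $A,A',\mathbf C$ be disjoint parts of $\mathbf Y$, with $A,A'$ single variables. Let $R,R',\mathbf D$ be disjoint parts of $\mathbf R$ in the same way. Both assumptions follow from the three dependences below. For each, we give one kernel $\omega$ under which it holds.

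- *$A\not\perp A'\mid\mathbf C,\{\mathbf R\in E\}$, for every nonempty proper set $E$ of patterns.* If $W\in\{A,A'\}$, take $\omega$ uniform, since $A\not\perp A'\mid\mathbf C$ under $Q_b$. Otherwise, faithfulness gives a $t$ with $A\not\perp A'\mid\mathbf C,\{T=t\}$. Let $\mathbf R\in E$ exactly when $T=t$.
- *$A\not\perp R\mid\mathbf C,\mathbf D$.* Faithfulness gives a $t$ with $A\not\perp\mathbb 1\{T=t\}\mid\mathbf C$. Let $R=\mathbb 1\{T=t\}$, and let the other indicators be independent coins.
- *$R\not\perp R'\mid\mathbf C,\mathbf D$.* Let $R=R'$ be one coin, independent of everything else.

Each dependence is certified by a nonzero quantity of the form

$$P(a,a',\mathbf c)\,P(\mathbf c)-P(a,\mathbf c)\,P(a',\mathbf c), \tag{4}$$

which is a polynomial in $\omega$. Let $\Pi_b$ be the product of these finitely many polynomials. It is a nonzero polynomial in the free coordinates of $\omega$, namely
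$$\nu(r\mid t)=P(\mathbf R_{\mathbf Y}=r\mid t)\ \ (r\ne\mathbf 1),\qquad \sigma(r\mid t)=P(\mathbf R_{\mathbf Y}=r,R_Z=0\mid t).$$

The map $u\mapsto\nu_b$ rescales coordinates. So for almost every $u$, we have $\Pi_b(\nu_b,\cdot)\not\equiv0$ for every $b$. Fix such a $u$ and apply Lemma 1. Then
$$\sigma_b(r\mid t)=\frac1{q_b(t)}\sum_k\kappa(t,k)\,\beta_k(r\mid t).$$
By spanning, the linear map $\kappa\mapsto\sigma_b$ is onto. Hence $\Pi_b(\nu_b,\sigma_b)$ is a nonzero polynomial in $\kappa$, and it vanishes only on a null set. ∎

### Proof of Lemma 2

**Part (a).** Each $f_{bj}$ is constant on every cell. If $|x_j|\ge B''$, then $x_j-f_{bj}(x)$ lies in the geometric tail and has the sign of $x_j$. So the mass function of $\mathbf X$, divided by $\rho^{\|x\|_1}$, is constant on every cell. The law of $\mathbf X$ given its cell therefore does not depend on $b$, and (2) follows.

**Part (b): faithfulness.** Every probability in the system is a polynomial on $\mathcal N^{d+1}$. By (4), a dependence holds almost everywhere if it holds at one point, even a boundary point. We call such a point a *witness*.

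Let $\mathbf C\subseteq\mathbf X$ exclude the pair being tested. The following hold at every interior point. The first two also hold with $W$ added to the conditioning set, since $N_W$ has full support.

- $X_i\not\perp X_j\mid\mathbf C,T$. On $D_{ij}$, the set $\mathbf C$ is constant, and $(X_i,X_j)$ takes two values that differ in both coordinates.
- $X_i\not\perp T\mid\mathbf C$. Take any $j\ne i$ and fix $\mathbf C$ at its value in $x^{ij}$. The cell $D_{ij}$ is possible when $X_i=x^{ij}_i$ and impossible when $X_i=x^{ij}_i+2$.
- $T\not\perp W\mid\mathbf C$. Given $\mathbf C$, the variable $T$ is not constant, and distinct translates of the law of $N_W$ differ.

Taking $N_W=0$ now gives witnesses for $X_i\not\perp X_j\mid\mathbf C,W$ and $X_i\not\perp W\mid\mathbf C$.

It remains to treat $X_i,X_j$ that are d-connected given $\mathbf C$ in $G_b$. Choose a d-connecting path, together with a directed path (possibly of length zero) from each of its colliders to $\mathbf C$. Minimize first the number of colliders and then the total length of the directed paths. These directed paths meet $\mathbf C$ only at their ends, meet the main path only at their starts, and are pairwise disjoint. Otherwise, truncating or rerouting at the first intersection would improve the choice. The union of all the paths is thus a tree.

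Say that a node *signals* its child $X_l$ when it equals $a_l$. Choose the noises as follows.

- A node outside the tree, or with no child in the tree, has noise $a_0$.
- A node with a parent in the tree has at most one child $X_l$ in the tree. If it has one, its noise is $a_l-1$.
- A source of the tree with two children $X_l,X_{l'}$ in the tree has noise uniform on $\{a_l,a_{l'}\}$.
- A source that is an endpoint of the main path, with child $X_l$ in the tree, has noise uniform on $\{a_0,a_l\}$.

By induction in topological order, all values exceed $B$ and signals travel only along tree edges. A non-source passes on a signal exactly when it receives one. A terminal node of the tree equals $a_0+1$ exactly when it receives one.

Draw the main path from $X_i$ on the left to $X_j$ on the right. Each source independently points left or right, where the value $a_0$ at an endpoint counts as pointing outward. Condition on all nodes of $\mathbf C$ in the tree being equal to $a_0+1$. The other nodes of $\mathbf C$ are constant. The conditioning event says that every collider receives a signal. Equivalently, no left-pointing source is immediately followed by a right-pointing one.

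The event "the first source points left" is determined by $X_i$. The event "the last source points right" is determined by $X_j$. Each has positive conditional probability, but they cannot occur together. This is the required witness.

**Part (b): Assumption 6.** Put $Z=T+LK$. If $A-g(\mathbf C)$ is independent of $\mathbf C$, then the conditional laws of $A$ given $\mathbf C$ are translates of one another. We exclude this in each case where $\mathbf C$ contains a child of $A$.

- *$A=X_i$ and $Z\in\mathbf C$.* When $Z$ indicates a cell $D_{ij}$, the conditional support of $X_i$ is finite. Some other cell contains infinitely many points of a line in direction $\mathbf e_i$, which gives an infinite conditional support.
- *$A=Z$ and $W\in\mathbf C$.* With the rest of $\mathbf C$ fixed, the conditional support of $Z$ is finite and does not depend on $W$. Translates would therefore be equal, contradicting $T\not\perp W\mid\mathbf C\setminus\{W\}$.
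- *$A=X_i$, $Z\notin\mathbf C$, and a child $X_j$ lies in $\mathbf C$.* Let $N_i$ be uniform on $\{a_0,a_0+1,a_j\}$, let the other noises of $\mathbf X$ equal $a_0$, and let $N_W$ be interior. Take possible values $\mathbf c,\mathbf c'$ of $\mathbf C$ with $X_j=a_0$ and $X_j=a_0+1$. The conditional supports of $X_i$ have two points and one point. So for each integer shift $v$, one of the polynomial identities
$$P(X_i=x+v,\mathbf c)\,P(\mathbf c')=P(X_i=x,\mathbf c')\,P(\mathbf c)\qquad(x\in\mathbb Z)$$
fails at this witness. Outside a countable union of null sets, no shift works. ∎

### Proof of Theorem 1

**Step 1: approximation.** If $P,P'$ are ANMs on the same DAG, with noise densities $n_j,n_j'$, then coupling the variables in topological order gives

$$
\mathrm{TV}(P,P')\le\sum_j\Bigl[\mathbb E_P\,\mathrm{TV}\bigl(n_j(\cdot-f_j(\mathbf X)),\,n_j(\cdot-f_j'(\mathbf X))\bigr)+\mathrm{TV}(n_j,n_j')\Bigr].
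$$

Translation is continuous in $L^1$. The bound therefore tends to zero if $f_j'\to f_j$ in $P$-probability and $n_j'\to n_j$ in $L^1$.

Absorb the constant of each root into its noise. Approximate every other function of $P_b$, in $P_b$-probability, by a continuous compactly supported $\phi_{bj}$. For $h>0$, put $g_{bj}(x)=\lfloor\phi_{bj}(hx)/h\rfloor$. Replace each original noise $N$ by $\lfloor N/h\rfloor$, conditioned to lie in $[-B',B']$. Take $\rho=1/2$.

Let $\mathbf X$ follow the resulting lattice system, and let $\mathbf U$ be independent and uniform on $[0,1)^d$. Then $h(\mathbf X+\mathbf U)$ is an ANM with functions $hf_{bj}(\lfloor\cdot/h\rfloor)$, whose noise densities are truncated histograms of the original ones. For small $h$, and then large $B$, its law is arbitrarily close to $P_b$ for all $b$. Perturb the noise laws slightly, and choose a common law for $N_W$, so that both parts of Lemma 2 apply.

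**Step 2: masking.** Run Algorithm 1 with $u_{\mathbf 0}$ close to $\min_bq_b$, choosing $u$ and $\kappa$ as in Proposition 2. The resulting integer models satisfy Assumptions 1–6. By Proposition 1, they have the same observed law.

The vector $\mathbf Y$ is complete with probability $\sum_tu_{\mathbf 0}(t)$. Let $p_b'$ be the density of $h(\mathbf X+\mathbf U)$ in model $b$. By (2), and because the law of $T$ given $\mathbf X$ is common,
$$\sum_t\min_bq_b(t)=\int\min_bp_b'\ \ge\ \int\min_bp_b-\sum_b\mathrm{TV}(p_b,p_b').$$
This gives item 4.

**Step 3: smoothing.** Let $\zeta$ be a smooth density, close to uniform in $L^1$, whose support is a closed interval $J\subset(0,1)$. Replace each integer variable $A$ by $h(A+U_A)$, with independent $U_A\sim\zeta$. The new noises $h(N_A+U_A)$ have smooth densities.

The structural functions and propensities are now prescribed as constants on uniformly separated boxes. They extend smoothly without leaving the convex hull of their values. All CI statements are preserved, including those given events in $\mathbf R$. Equality of the observed laws is preserved too.

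Finally, the support of each conditional law is a union of disjoint intervals $h(x+J)$ with $x\in\mathbb Z$. Two such laws can be translates only by a multiple of $h$, and then the integer laws are translates. So Assumption 6 is preserved. ∎

### Proof of Theorem 2

Let $G_1,\dots,G_s$ list all DAGs on $\mathbf X$. Take $B=0$ and $g_{bj}=0$, so that every $f_{bj}$ has values in $\{0,1\}$. Start with all noise laws proportional to $\rho^{|e|}$ on $\mathbb Z$. Then $q_a(t)/q_b(t)\in[\rho^{2d},\rho^{-2d}]$. Take $\rho$ close to $1$, and perturb the noise laws so that Lemma 2 applies. All these ratios remain as close to $1$ as we wish.

Choose a generic $u_r(t)$ close to $q_1(t)\nu^0(r)$. Every $\nu_b$ is then a mask law within $\delta$ of $\nu^0$. By the last part of Lemma 1, the propensities of $\mathbf Y$ are at least $1-\eta$, and $\lambda_a/\lambda_b\ge1-\eta/2$.

Choose a generic $\kappa$ close to $\min_aq_a\lambda_a$. The propensity $\kappa/(q_b\lambda_b)$ of $Z$ is then at least $1-\eta$. Conclude with Propositions 1 and 2 and Step 3 above. ∎

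### Proof of Corollary 1

Fix one DAG for each skeleton and draw the skeleton uniformly at random. By Theorem 2, the learner's output is independent of this draw. On average, it is correct with probability at most $2^{-\binom d2}$ and misjudges at least half of the adjacencies. For each bound, some model is at least as bad as the average. ∎

### Proof of Theorem 3

Let $\ell=\log(p_2/p_1)$ and $\theta>0$. By shifting a narrow bump, choose a smooth density $\psi_1$ supported in $[-\theta,\theta]$ with $\int e^v\psi_1(v)\,dv=1$. Put $\psi_2(v)=e^v\psi_1(v)$. In model $b$, let $T=\ell(\mathbf X)+\xi$ with $\xi\sim\psi_b$, and let $W=T+N_W$ with standard normal $N_W$. Then

$$p_2(x)\,\psi_2(t-\ell(x))=e^t\,p_1(x)\,\psi_1(t-\ell(x)).$$

So (2) holds on $I=[-\Delta-\theta,\Delta+\theta]$, with $q_1=1$, $q_2=e^t$, and $\mu$ the law of $T$ in model 1.

Choose a smooth $u_{\mathbf 0}$ strictly between $e^{-\theta}\min(1,e^t)$ and $\min(1,e^t)$. Let the other $u_r$ be small constants. Then $\nu_b(\mathbf 0\mid t)>\gamma:=e^{-\Delta-2\theta}$. For small $\alpha>0$ and $\beta_*=\mathrm{Ber}(\alpha)^{\otimes m}$, the kernels $(\nu_b-\gamma\beta_*)/(1-\gamma)$ are therefore mask laws.

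Apply Lemma 1 to these kernels, multiply the weights by $1-\gamma$, and add a label $*$ with law $\beta_*$ and weight $\gamma$ in both models. This gives a representation (3) of the $\nu_b$. Run Algorithm 1 with $\kappa(t,*)=\gamma u_{\mathbf 0}(t)$. The observed laws agree by Proposition 1.

The label $*$ alone yields complete records with probability
$$\gamma(1-\alpha)^m\int u_{\mathbf 0}\,d\mu\ \ge\ e^{-\Delta-4\theta}(1-\alpha)^m\,\mathbb E_{P_1}\min(1,e^{\ell(\mathbf X)}).$$
The expectation equals $1-\mathrm{TV}(P_1,P_2)$. Take $\theta$ and $\alpha$ small. ∎

### Proof of Theorem 4

The implication $2\Rightarrow1$ is immediate.

**$3\Rightarrow2$.** This is the weighting argument of Tu et al. and Qiao et al., in the setting where it is valid. Let $S=\{i:V_i\in H_i\}$, and let $U$ index the other variables. Put $R_j=0$ and $\pi_j=1$ for fully observed variables.

For $j\in U$, condition 3 places all parents of $R_j$ in $U\setminus\{j\}$. Hence $\pi_j=P(R_j=0\mid\mathbf V_{U\setminus j},\mathbf R_{U\setminus j}=\mathbf 0)$ is identified. For any index set $A$, weight the records with $\mathbf R_{U\cup A}=\mathbf 0$ by $1/\prod_{j\in U}\pi_j$. This identifies the measure
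$$\prod_{i\in A\cap S}\pi_i(v_i)\;P(dv_A).$$
A product of positive univariate factors neither creates nor destroys a relation $V_i\perp V_j\mid\mathbf V_{A\setminus\{i,j\}}$. So every pairwise CI relation is identified, and faithfulness gives the Markov equivalence class.

**$1\Rightarrow3$.** Suppose that $V_i\in H_i\cap H_j$ with $i\ne j$. Write $Z=V_i$ and $X_1=V_j$, and let $X_2$ be a third variable. Run the construction of Theorem 2 with $d=2$, for the empty graph and the graph $X_2\to X_1$. Give the root $X_2$ the same noise law in both models, which Lemma 2(b) permits by Fubini's theorem. Now delete $W$, $R_W$ and $R_{X_2}$, and reveal $X_2$.

By Proposition 1, the laws of $(X_1^*,X_2,Z^*)$ agree when $X_1$ or $Z$ is observed. When both are missing, they agree by subtraction from the common law of $X_2$. The deleted nodes have no children, so Assumptions 4 and 6 persist. Assumption 5 persists because the proof of Proposition 2 covers all events in the indicators.

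Let the remaining variables be isolated standard normals. There is at least one, so Assumption 3 holds. Let the remaining indicators required by $H$ be independent coins, with the same law in both models. Choose their missingness probabilities positive but so small that the finitely many quantities (4) used for Assumption 5 stay nonzero. The two models are admissible, follow $H$, and have the same observed law. Their skeletons differ. ∎
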